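# Hypertree Decompositions and the Cost of Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob, Leone and Scarcello showed that conjunctive queries of hypertree width at most $k$ are recognizable in polynomial time for each constant $k$. On a query with $m$ atoms and $n$ variables, their method takes time $m^{2k}n^{O(1)}$, while the known hardness results account only for the exponent $k$. We study the true exponent of $m$, and what is gained by tolerating an additive error $t\ge 0$ in the width. We prove: (a) under the Strong Exponential Time Hypothesis (SETH), for $k\ge t+2$, no algorithm distinguishes width $\le k$ from width $>k+t$ in time $m^{2(k-t-1)-\varepsilon}n^{O(1)}$; (b) for $k\ge 9(t+1)$, a query of width $\le k$ can be decomposed with width $\le k+t$ in time $m^{2(k-t-1)+o(1)}n^{4t+O(1)}$; (c) for recognizing width 2, the exponent is at least 3 under SETH, and at most $1+\omega$, where $\omega$ is the exponent of matrix multiplication. Thus, under SETH and up to factors polynomial in $n$, the exponent of exact recognition is $2k-2$ for every $k\ge 9$. Each additional unit of width lowers it by exactly 2, as long as $k\ge 9(t+1)$.

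## 1 Introduction and Overview of Results

### 1.1 Queries of Bounded Hypertree Width

Hypertree decompositions were introduced by Gottlob, Leone and Scarcello [11] as a replacement for the query decompositions of Chekuri and Rajaraman [4]. A decomposition of width $k$, of either kind, allows a Boolean conjunctive query to be evaluated by means of joins of at most $k$ relations. The advantage of hypertree decompositions is that they can also be found in polynomial time when $k$ is fixed.

The two polynomials are rather different. Evaluating the query has exponent about $k$, whereas searching for the decomposition has exponent $2k$. The algorithm `k-decomp` of [11] considers a label $R$ of at most $k$ atoms and a component left by $R$. It then guesses a second label $S$ that covers the boundary of this component. The Datalog implementation in [11] tabulates all such pairs of labels.

We ask whether it is necessary to look at pairs. The following example suggests that it is.

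**Example 1.1.** Suppose that a query has variables $x_u,y_u$ and an atom on $\{x_u,y_u\}$ for each element $u$ of a set $U$. Consider a decomposition with two vertices $p$ and $q$, where $p$ holds all the $y_u$ and $q$ holds all the $x_u$. Then, for every $u$, either $p$ also holds $x_u$ or $q$ also holds $y_u$. The two labels must therefore solve a covering problem on $U$ jointly, although neither has to solve it alone.

### 1.2 Known Bounds

Throughout, $m$ is the number of atoms of the query $Q$, $n$ is its number of variables, and $\|Q\|$ is its size. The integers $k$ and $t$ are constants.

- **Upper bounds.** A hypertree decomposition of width at most $k$, if one exists, can be computed in time $O(m^{2k}n^2)$ [12]. Backtracking and parallel algorithms were developed later [14, 9]. The exponent $2k$ recurs in recent work on rerootable decompositions [16]. We know of no earlier algorithm for general queries with a smaller exponent.
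- **Lower bounds.** Deciding $hw(Q)\le k$ is W[2]-hard, by a reduction from Set Cover [8]. Under SETH, finding a cover by $k$ out of $m$ sets requires exponent $k$ [21], and exhaustive search attains it. We know of no earlier lower bound for hypertree width with an exponent above $k$.
- **Approximation.** The separator argument of Adler, Gottlob and Grohe [2] yields width $3k+O(1)$. It enumerates only single sets of $k$ atoms, and so has exponent $k+O(1)$.

Let $\theta(k,t)$ be the infimum of the numbers $e$ for which some algorithm, running in time $m^e n^{O(1)}$, accepts all queries with $hw(Q)\le k$ and rejects all queries with $hw(Q)>k+t$. The degree in $n$ may depend on the algorithm. The case $t=0$ is exact recognition.

### 1.3 A Negative Result

> **Under SETH, $\theta(k,t)\ge 2(k-t-1)$ for all $t\geq 0$ and $k\ge t+2$. Moreover, $\theta(2,0)\ge 3$.**

The hard queries have only polylogarithmically many variables, so the same exponents are lower bounds in terms of $\|Q\|$. In particular, under SETH, recognizing hypertree width $k$ is impossible in time $O(\|Q\|^{2k-2-\varepsilon})$.

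The first bound develops Example 1.1. Each of two adjacent labels spends $t+1$ atoms on holding its own side. The other $2(k-t-1)$ atoms must together spell out a satisfying assignment of a formula. If the formula is unsatisfiable, some label has to hold both sides at once, which costs $t+1$ additional atoms.

The bound for width 2 has a different cause. All queries in that reduction have *generalized* hypertree width at most 2. Their difficulty comes entirely from Condition 4 in the definition of [11], the condition that makes recognition polynomial.

### 1.4 Matching Algorithms: Positive Results

The loss of $t+1$ atoms per label is not an artifact of the reduction.

> 1. For $k\ge 9(t+1)$, one can compute a hypertree decomposition of width $\le k+t$, or correctly report that $hw(Q)>k$, in time $m^{2(k-t-1)+o(1)}n^{4t+O(1)}$.
> 2. For every $k\ge2$, one can decide whether $hw(Q)\le k$ in time $m^{2k-3+\omega+o(1)}n^{O(1)}$.
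> 3. Hence, under SETH, $\theta(k,t)=2(k-t-1)$ whenever $k\ge 9(t+1)$, and $3\le\theta(2,0)\le 1+\omega$.

Statements 1 and 2 are unconditional. They use fast matrix multiplication, and they improve on $O(m^{2k}n^2)$ only when $n$ is at most a small power of $m$. Their role is to show that the lower bound on the exponent of $m$ cannot be raised in the range of Statement 3.

The idea is as follows. An atom of $R$ that reaches beyond the boundary of the component can be replaced by the neighbourhood of a single variable. An atom of $S$ that enters the component is also confined to such a neighbourhood, and the choice among these atoms can be made by a matrix product. If a label has at most $t$ atoms of the relevant kind, we instead add them to the other label.

### 1.5 Structure of the Paper

Section 2 collects definitions and the results we rely on. Section 3 proves the lower bounds, and Section 4 presents the algorithms. Section 5 draws consequences for related notions of width and states what is left open.

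## 2 Preliminaries

### 2.1 Queries and Decompositions

Only the variables of an atom matter here, so we write atoms as nonempty sets of variables. Atoms introduced separately have different relation names and count as different atoms. For a set or list $S$ of atoms, $var(S)$ is the union of its members. We put $V=var(Q)$.

The *Gaifman graph* $G$ has vertex set $V$, with two variables adjacent if they share an atom. For $C\subseteq V$, the set $N[C]$ consists of $C$ and its neighbours, and $N(C)=N[C]-C$ is the *boundary* of $C$. The *components* of a set $W\subseteq V$ are the vertex sets of the connected components of $G[W]$. A *$[W]$-component* is a component of $V-W$. Equivalently, it is a nonempty connected set $C$ with $C\cap W=\emptyset$ and $N(C)\subseteq W$.

**Definition 2.1 ([11]).** A *hypertree decomposition* of $Q$ is a rooted tree whose vertices $p$ carry a set $\chi(p)$ of variables and a set $\lambda(p)$ of atoms, such that:

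1. every atom is contained in some $\chi(p)$;
2. the vertices whose $\chi$-label contains a given variable form a subtree;
3. $\chi(p)\subseteq var(\lambda(p))$ for all $p$;
4. $var(\lambda(p))\cap\chi(q)\subseteq\chi(p)$ for all $p$ and all descendants $q$ of $p$.

Its *width* is $\max_p|\lambda(p)|$, and $hw(Q)$ is the least possible width.

Omitting Condition 4 gives *generalized* hypertree decompositions and the width $ghw(Q)$. A (pure) *query decomposition* is a tree labelled by sets of atoms in which each atom, and each variable, occurs in a nonempty connected set of vertices. Its least width is the *query width* $qw(Q)$. By [11, Theorem 6.1],
$$ghw(Q)\le hw(Q)\le qw(Q).$$
By the Helly property of subtrees, Conditions 1 and 2 imply that every clique of $G$ lies in some $\chi(p)$.

### 2.2 Decomposable Sets

The hypertree width of a query is the maximum over its connected components. We therefore assume that $G$ is connected.

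Let $C$ be a nonempty connected set of variables. A *move* for $C$ is a set $S$ of atoms with $N(C)\subseteq var(S)$ and $C\cap var(S)\ne\emptyset$. Its *pieces* are the components of $C-var(S)$. A $[var(S)]$-component is connected and avoids $N(C)$. Hence:

$$\text{every }[var(S)]\text{-component is either a piece or disjoint from }N[C].\tag{1}$$

Inductively, $C$ is *$k$-decomposable* if it has a move of at most $k$ atoms whose pieces are all $k$-decomposable. We call such a move *successful*. This is the recursion performed by `k-decomp`, whose Step 2.a is the test $N(C)\subseteq var(S)$.

**Proposition 2.2 ([11, Lemma 5.12 and Theorem 5.13]).** *We have $hw(Q)\le k$ if and only if $V$ is $k$-decomposable. A tree of successful moves for $V$ yields a hypertree decomposition with these moves as its $\lambda$-labels.*

The $\chi$-label belonging to a move $S$ for $C$ is $var(S)\cap N[C]$.

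### 2.3 SETH and Matrix Multiplication

SETH [15] asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

We use two facts about Boolean matrix products. Two $M\times M$ matrices can be multiplied in time $M^{\omega+o(1)}$, where $\omega<2.5$ [6]. An $M\times M^{1/4}$ matrix can be multiplied by an $M^{1/4}\times M$ matrix in time $M^{2+o(1)}$ [5]. The following use of these facts is standard in clique detection [20, 7]. Lists of atoms may contain repetitions.

**Lemma 2.3.** *Let $a,c\ge b\ge1$ be constant integers. Let $R_1,R_2,S'$ range over the lists of $a$, $c$ and $b$ atoms, respectively. Let $\Phi_1(R_1,S')$ and $\Phi_2(R_2,S')$ be conditions testable in time $n^{O(1)}$. Then all pairs $(R_1,R_2)$ for which some $S'$ satisfies both conditions can be listed in time $m^{a+c+(\omega-2)b+o(1)}n^{O(1)}$. If $a,c\ge4b$, they can be listed in time $m^{a+c+o(1)}n^{O(1)}$.*

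*Proof.* Tabulate $\Phi_1$ as an $m^a\times m^b$ matrix and $\Phi_2$ as an $m^b\times m^c$ matrix, and multiply them. The product splits into $m^{a+c-2b}$ square products of order $m^b$. If $a,c\ge4b$, it also splits into $m^{a+c-8b}$ products of an $m^{4b}\times m^b$ matrix by an $m^b\times m^{4b}$ matrix. ∎

## 3 Lower Bounds for Recognizing Bounded Hypertree Width

### 3.1 Set Systems with a Gap

We start from a gap version of Set Cover. Its hardness under SETH is due to Karthik, Laekhanukit and Manurangsi [17]. The construction below is that of Lin [19], with projections of bit strings in place of universal sets so that the universe stays small.

**Lemma 3.1.** *Fix positive integers $q,K,h$. Given a $q$-CNF formula $\varphi$ with $\nu=KL$ variables, one can compute in time $2^L\nu^{O(1)}$ a nonempty set $U$ of size $\nu^{O(1)}$ and subsets $A_{i,\sigma}\subseteq U$, for $1\le i\le K$ and $\sigma\in\{0,1\}^L$, with the following properties.*

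*(a) If $\varphi$ is satisfiable, then $A_{1,\sigma_1}\cup\dots\cup A_{K,\sigma_K}=U$ for some $\sigma_1,\dots,\sigma_K$.*

*(b) If $\varphi$ is unsatisfiable, then any collection of at most $h$ of these subsets leaves more than $2h$ elements of $U$ uncovered.*

*Proof.* Let $\Gamma$ be the set of clauses. We may assume that it is nonempty, and it has size $\nu^{O(1)}$. Split the variables into $K$ blocks of size $L$, and regard $(i,\sigma)$ as an assignment to block $i$. Put $\Sigma=\{0,1\}^h$. For a list $I$ of $h$ positions from $\{1,\dots,L\}$, let $\sigma|I\in\Sigma$ be the corresponding list of bits of $\sigma$.

The elements of $U$ are the triples $(I,f,j)$, where $I$ is such a list, $f:\Sigma^K\to\Gamma$ is a function, and $1\le j\le 2h+1$. Put $(I,f,j)$ into $A_{i,\sigma}$ if there is a $\tau\in\Sigma^K$ such that $\tau_i=\sigma|I$ and $(i,\sigma)$ makes a literal of $f(\tau)$ true. As $|\Sigma^K|$ is constant, the size and time bounds hold.

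*(Point a.)* Let $\sigma_1,\dots,\sigma_K$ satisfy $\varphi$. Given $(I,f,j)$, take $\tau=(\sigma_1|I,\dots,\sigma_K|I)$. Some $(i,\sigma_i)$ makes a literal of $f(\tau)$ true, so $(I,f,j)\in A_{i,\sigma_i}$.

*(Point b.)* Select at most $h$ pairs $(i,\sigma)$. Any $h$ distinct strings can be told apart using at most $h-1$ positions, since each new position can be chosen to split a class of strings not yet distinguished. So fix $I$ such that distinct selected strings have distinct projections.

For each $\tau$, the selected pairs with $\sigma|I=\tau_i$ include at most one assignment to each block. They thus form a partial assignment. Since $\varphi$ is unsatisfiable, some clause has no literal made true by this partial assignment. Let $f(\tau)$ be such a clause. Then none of the $2h+1$ elements $(I,f,j)$ is covered. ∎

### 3.2 The General Lower Bound

The proof forces a set $Z$ of variables to run along a path of the decomposition and to occupy most of each label on it. This device comes from the NP-hardness proof for query width in [11].

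**Theorem 3.2.** *Let $t\ge0$, $k\ge t+2$ and $\varepsilon>0$. Under SETH, no algorithm distinguishes queries with $qw(Q)\le k$ from queries with $ghw(Q)>k+t$ in time $m^{2(k-t-1)-\varepsilon}n^{O(1)}$, or in time $O(\|Q\|^{2(k-t-1)-\varepsilon})$.*

*Proof.* Put $d=t+1$ and $\ell=k-d\geq 1$. Let $\varphi$ be a $q$-CNF formula, padded so that its number of variables is $\nu=2\ell L$. Apply Lemma 3.1 with $K=2\ell$ and $h=2(k+t)$.

The query $Q$ has variables $x_{a,u}$ and $y_{a,u}$ for $1\le a\le d$ and $u\in U$. It also has a set $Z$ of further variables, partitioned into classes $Z_1,\dots,Z_\ell$ of size $h+1$. For $A\subseteq U$ put
$$X[A]=\{x_{a,u}\mid 1\le a\le d,\ u\in A\},\qquad Y[A]=\{y_{a,u}\mid 1\le a\le d,\ u\in A\},$$
and let $X=X[U]$ and $Y=Y[U]$. There are three kinds of atoms.

- *Row atoms:* $X_a=\{x_{a,u}\mid u\in U\}$ and $Y_a=\{y_{a,u}\mid u\in U\}$, for $1\le a\le d$.
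- *Choice atoms:* $Z_i\cup X[A_{i,\sigma}]$ and $Z_i\cup Y[A_{\ell+i,\sigma}]$, for $1\le i\le\ell$ and $\sigma\in\{0,1\}^L$.
- *Binary atoms:* all pairs within $X\cup Z$, all pairs within $Y\cup Z$, and all pairs $\{x_{a,u},y_{a',u}\}$ with $1\le a,a'\le d$ and $u\in U$.

*1. If $\varphi$ is satisfiable, then $qw(Q)\le k$.* Take $\sigma_1,\dots,\sigma_{2\ell}$ as in Lemma 3.1(a). Create two adjacent vertices $p$ and $p'$, each labelled by $d+\ell=k$ atoms:
$$\lambda(p)=\{Y_1,\dots,Y_d\}\cup\{Z_i\cup X[A_{i,\sigma_i}]\mid 1\le i\le\ell\},$$
$$\lambda(p')=\{X_1,\dots,X_d\}\cup\{Z_i\cup Y[A_{\ell+i,\sigma_{\ell+i}}]\mid 1\le i\le\ell\}.$$
Their variables are $Z\cup Y\cup X[B]$ and $Z\cup X\cup Y[B']$, respectively, where $B\cup B'=U$.

Every atom is contained in one of these two sets. This is clear for atoms within $X\cup Z$ or $Y\cup Z$. The atom $\{x_{a,u},y_{a',u}\}$ lies in the first set if $u\in B$, and in the second if $u\in B'$. Attach each atom not yet used as a leaf to a vertex that contains its variables. This gives a query decomposition of width $k$.

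*2. If $\varphi$ is unsatisfiable, then $ghw(Q)>k+t$.* Assume there is a generalized hypertree decomposition of width at most $k+t=\ell+2d-1$. The sets $Y\cup Z$ and $X\cup Z$ are cliques. So the tree has a path $p_0,\dots,p_s$ with $Y\cup Z\subseteq\chi(p_0)$ and $X\cup Z\subseteq\chi(p_s)$.

**FACT 1:** *No label $\lambda(p_j)$ contains all $2d$ row atoms.*

By Condition 2, $Z\subseteq\chi(p_j)$. Row atoms avoid $Z$, and $k+t$ binary atoms cannot cover a class of size $2(k+t)+1$. Hence $\lambda(p_j)$ contains, for each class $Z_i$, a choice atom containing that class. These $\ell$ atoms are distinct, which leaves room for at most $2d-1$ row atoms.

**FACT 2:** *For every set $\Lambda$ of at most $h$ atoms, there is a $u\in U$ such that the only atoms of $\Lambda$ containing a variable $x_{a,u}$ or $y_{a,u}$ are row atoms.*

By Lemma 3.1(b), more than $2h$ elements of $U$ lie outside the sets $A_{i,\sigma}$ belonging to the choice atoms of $\Lambda$. The binary atoms of $\Lambda$ involve at most $2h$ elements of $U$.

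**FACT 3:** *There are indices $j\ge1$, $a$ and $a'$ with $X_a\notin\lambda(p_{j-1})$ and $Y_{a'}\notin\lambda(p_j)$.*

The label $\lambda(p_0)$ covers $Y$, so by Fact 2 it contains all of $Y_1,\dots,Y_d$. Likewise, $\lambda(p_s)$ contains all of $X_1,\dots,X_d$, so by Fact 1 it misses some $Y_{a'}$. Let $p_j$ be the first vertex on the path whose label misses some $Y_{a'}$. Then $j\ge1$, and $\lambda(p_{j-1})$ contains $Y_1,\dots,Y_d$. By Fact 1, it misses some $X_a$.

Now apply Fact 2 to $\Lambda=\lambda(p_{j-1})\cup\lambda(p_j)$. We obtain an element $u$ with
$$x_{a,u}\notin\chi(p_{j-1})\qquad\text{and}\qquad y_{a',u}\notin\chi(p_j).$$
Delete the edge between $p_{j-1}$ and $p_j$. Since $x_{a,u}\in\chi(p_s)$, Condition 2 confines $x_{a,u}$ to the part of the tree containing $p_j$. Since $y_{a',u}\in\chi(p_0)$, this variable is confined to the other part. Thus the atom $\{x_{a,u},y_{a',u}\}$ violates Condition 1, a contradiction.

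*3. Running time.* The query has $n=\nu^{O(1)}$ variables. Its number of atoms, its size, and the time to construct it are all at most $2^L\nu^{O(1)}$. We may assume $\varepsilon\le1$. An algorithm as in the statement would then decide satisfiability of $\varphi$ in time
$$2^{L(2\ell-\varepsilon)}\nu^{O(1)}=2^{(1-\varepsilon/(2\ell))\nu}\,\nu^{O(1)}.$$
The saving $\varepsilon/(2\ell)$ does not depend on $q$, which contradicts SETH. ∎

### 3.3 A Stronger Bound for Width Two

For $k=2$, Theorem 3.2 gives only the exponent 2. To do better we exploit Condition 4, which can make it harmful to cover a variable too early. The same phenomenon underlies Adler's examples separating $hw$ from $ghw$ [1].

The next lemma expresses the usual strategy of a robber who stays on a clique, in the game of [13].

**Lemma 3.3.** *Let $C$ be $k$-decomposable and let $K$ be a clique meeting $C$. Then some $k$-decomposable set $C'\subseteq C$ meets $K$ and has a successful move $S$ with $K\subseteq var(S)$.*

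*Proof.* Let $C'$ be a minimal $k$-decomposable subset of $C$ that meets $K$, and let $S$ be a successful move for it. By minimality no piece meets $K$, so $K\cap C'\subseteq var(S)$. Also $K-C'\subseteq N(C')\subseteq var(S)$. ∎

**Theorem 3.4.** *Under SETH, for no $\varepsilon>0$ can $hw(Q)\le2$ be decided in time $m^{3-\varepsilon}n^{O(1)}$ or $O(\|Q\|^{3-\varepsilon})$. This holds even for queries with $ghw(Q)\le2$.*

*Proof.* Apply Lemma 3.1 with $K=h=3$ to a $q$-CNF formula $\varphi$ with $\nu=3L$ variables. Use the elements of $U$ as variables, and call this set of variables $X$.

Take 16 further variables, indexed by and identified with $Z=\{0,1\}^4$, and let $z_0=0000$. For $1\le i\le4$, let $H_i$ and $\bar H_i$ be the halves of $Z$ whose $i$-th coordinate is 0 and 1, respectively. The remaining variables are $b_1,b_2,c_1,c_2,w,e,f,g$. With $\sigma$ ranging over $\{0,1\}^L$, the query has the atoms

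$$\begin{aligned}
P_1^\sigma&=H_1\cup(X-A_{1,\sigma}),\\
P_2^\sigma&=H_2\cup A_{2,\sigma}, & \bar P_2^\sigma&=\bar H_2\cup A_{3,\sigma},\\
P_3&=H_3\cup X, & \bar P_3&=\bar H_3\cup\{f\},\\
P_4&=H_4\cup\{e\}, & \bar P_4&=\bar H_4\cup\{g\},\\
B&=\{b_1,b_2,w\}, & B'&=\{b_2,c_1,c_2\}.
\end{aligned}$$

It also has binary atoms for:

- all pairs within $Z\cup X$;
- $e$ with each variable of $Z\cup\{f\}$;
- $g$ with each variable of $X$;
- each $b_i$ with each variable of $H_1$;
- each $c_i$ with each of $z_0,b_1,w$.

We claim that $hw(Q)\le2$ if and only if $\varphi$ is satisfiable.

*(If part.)* Let $A_i=A_{i,\sigma_i}$, for $i=1,2,3$, cover $X$. Then $X-A_1\subseteq A_2\cup A_3$, and the following moves show that $V$ is 2-decomposable.

| Set | Boundary | Move | Pieces |
|---|---|---|---|
| $V$ | $\emptyset$ | $B,\ B'$ | $C_1=Z\cup X\cup\{e,f,g\}$ |
| $C_1$ | $\{b_1,b_2,c_1,c_2\}$ | $\{z_0,b_1\},\ B'$ | $C_2=C_1-\{z_0\}$ |
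| $C_2$ | $\{z_0,b_1,b_2\}$ | $B,\ P_1^{\sigma_1}$ | $C_3=\bar H_1\cup A_1\cup\{e,f,g\}$ |
| $C_3$ | $H_1\cup(X-A_1)$ | $P_2^{\sigma_2},\ \bar P_2^{\sigma_3}$ | $\{e,f\}$ and $D=\{g\}\cup(X-A_2-A_3)$ |
| $\{e,f\}$ | $Z$ | $P_4,\ \bar P_4$ | $\{f\}$ |
| $\{f\}$ | $\bar H_3\cup\{e\}$ | $\bar P_3,\ P_4$ | none |
| $D$, if $D\ne\{g\}$ | within $Z\cup X$ | $P_3,\ \bar P_3$ | $\{g\}$ |
| $\{g\}$ | $\bar H_4\cup X$ | $P_3,\ \bar P_4$ | none |

*(Only-if part.)* Assume that $V$ is 2-decomposable.

**FACT 1:** *Two atoms covering $Z$ form one of the pairs $\{P_2^\sigma,\bar P_2^{\sigma'}\}$, $\{P_3,\bar P_3\}$, $\{P_4,\bar P_4\}$.*

Each atom meets $Z$ in a half or in at most two variables. So the two atoms contain complementary halves, and no atom contains $\bar H_1$.

**FACT 2:** *None of $\{e\}$, $X$ and $\{c_1,c_2\}$ is 2-decomposable.*

Each of these sets $C$ is a clique whose members all have closed neighbourhood $N[C]$. If $C$ were 2-decomposable, Lemma 3.3 with $K=C$ would give two atoms covering $N[C]$. By Fact 1, two atoms cover neither $N[\{e\}]=Z\cup\{e,f\}$ nor $N[X]=Z\cup X\cup\{g\}$. The set $N[\{c_1,c_2\}]=\{c_1,c_2,b_1,b_2,z_0,w\}$ has six elements. The atoms $B$ and $B'$ contain three of them each and overlap, and every other atom contains at most two.

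**FACT 3:** *For some $\sigma_1$, there is a 2-decomposable set that meets $Z$ and avoids $X-A_{1,\sigma_1}$.*

Apply Lemma 3.3 to $V$ and the clique $K=H_1\cup\{b_1,b_2\}$. We obtain a set $C$ meeting $K$ and a successful move $R$ covering $K$. An atom of $R$ containing $b_1$ has at most one variable of $Z$. The other atom therefore has at least seven variables of $H_1$, so it is some $P_1^{\sigma_1}$. The first atom must then contain $b_2$ as well. Hence $R=\{B,P_1^{\sigma_1}\}$.

Now $\{c_1,c_2\}$ is a $[var(R)]$-component, and by Fact 2 it is not a piece. By (1) it is disjoint from $N[C]$, so $b_1,b_2\notin C$. Thus $C$ meets $H_1$, and $Z\subseteq N[C]$. By (1) again, the $[var(R)]$-component containing $\bar H_1$ is a piece. It has the required properties.

Apply Lemma 3.3 to the set from Fact 3 and the clique $Z$. We obtain a set $C'$ that meets $Z$, avoids $X-A_{1,\sigma_1}$, and has a successful move $S$ covering $Z$. Note that $X\cup\{e\}\subseteq N[C']$.

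If $S=\{P_3,\bar P_3\}$, then $\{e\}$ is a $[var(S)]$-component. If $S=\{P_4,\bar P_4\}$, then $X$ is one. In either case that component is a piece by (1), contrary to Fact 2. So $S=\{P_2^{\sigma_2},\bar P_2^{\sigma_3}\}$ for some $\sigma_2,\sigma_3$. Since $X-A_{1,\sigma_1}\subseteq N(C')\subseteq var(S)$, we get
$$X=A_{1,\sigma_1}\cup A_{2,\sigma_2}\cup A_{3,\sigma_3}.$$
By Lemma 3.1(b), $\varphi$ is satisfiable. This proves the claim. The time bounds follow as in Part 3 of the preceding proof, with 3 in place of $2\ell$.

Finally, $ghw(Q)\le2$ holds regardless of $\varphi$. Take a path with the $\chi$-labels
$$B\cup B',\quad B'\cup\{z_0,b_1\},\quad H_1\cup\{b_1,b_2\},\quad Z\cup X,\quad Z\cup\{e\},\quad \bar H_3\cup\{e,f\},$$
and attach a leaf labelled $\bar H_4\cup X\cup\{g\}$ to the fourth vertex. Conditions 1 and 2 hold, and each label is covered by two atoms, as in the table. ∎

## 4 Computing Hypertree Decompositions with the Optimal Exponent

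Throughout this section $d=t+1$. Exponents written $O(1)$ are absolute constants, while constant factors may depend on $k$ and $t$.

### 4.1 Marking in Rounds

A *state* is a $[var(R)]$-component for some set $R$ of at most $k$ atoms. In particular, $V$ is a state, with $R=\emptyset$.

The algorithm maintains a collection of *marked* connected sets, which is initially empty. They are stored in a trie indexed by characteristic vectors, so a lookup takes time $O(n)$. For $W\subseteq V$, let $bad(W)$ be the number of unmarked components of $W$. A set or list $S$ of atoms *settles* a nonempty connected set $C$ if
$$N(C)\subseteq var(S)\qquad\text{and}\qquad bad(C-var(S))=0.$$

A *round* reads the current marks and outputs some connected sets, which are marked when the round ends. A round is *correct* if:

- **(R1)** every set it outputs is settled by at most $k+t$ atoms;
- **(R2)** it outputs every unmarked state that is settled by at most $k$ atoms.

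**Lemma 4.1.** *Suppose that $n$ correct rounds have been performed. If $hw(Q)\le k$, then $V$ is marked. If $V$ is marked, then a hypertree decomposition of width at most $k+t$ can be computed in additional time $m^{k+t}n^{O(1)}$.*

*Proof.* The pieces of a move of at most $k$ atoms are states, and they are smaller than the set they come from. By (R2) and induction, every $k$-decomposable state with at most $i$ variables is marked after $i$ rounds. Proposition 2.2 gives the first assertion.

For the second, record the round in which each set is first marked. Let $C$ be first marked in round $i$. By (R1), exhaustive search finds a set $S$ of at most $k+t$ atoms that settles $C$ with respect to the marks of earlier rounds. We have $var(S)\cap C\ne\emptyset$, since otherwise $C$ would have been marked earlier. So $S$ is a move whose pieces are marked.

Start with $V$ and recurse on the pieces. The sets $var(S)\cap C$ arising in this recursion are nonempty and pairwise disjoint, so there are at most $n$ searches. Proposition 2.2, with $k+t$ in place of $k$, turns the resulting tree into a decomposition. ∎

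### 4.2 Three Procedures

Let $C\ne V$ be a state that is settled by at most $k$ atoms. By repeating atoms, we may choose lists $R$ and $S$, each with exactly $k$ entries, such that $C$ is a $[var(R)]$-component and $S$ settles $C$. We call $(C,R,S)$ a *configuration*.

An entry of $S$ is *inner* if it meets $C$. An entry of $R$ is *outer* if it has a variable outside $N[C]$. Every entry of $R$ that is not outer is contained in $N(C)$. Each procedure below deals with one range of values for the numbers of inner and outer entries. We write concatenation of lists by juxtaposition.

**Procedure `merge`.** For each set $S$ of at most $k+t$ atoms and each $R\subseteq S$, output the $[var(R)]$-components that $S$ settles.

**Lemma 4.2.** *Procedure `merge` satisfies (R1) and takes time $m^{k+t}n^{O(1)}$. It outputs $V$ if at most $k$ atoms settle $V$. It outputs $C$ for every configuration $(C,R,S)$ with at most $t$ inner entries.*

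*Proof.* Only the last assertion needs an argument. The entries of $R$ together with the inner entries of $S$ are at most $k+t$ atoms. They cover $N(C)$ and remove from $C$ exactly the variables that $S$ removes. Hence they settle $C$. ∎

The second procedure rests on the next lemma. Both requirements for settling $C$ involve $C$ and $S$ together. The lemma separates them, by testing the boundary locally and by *counting* unmarked components. Describing a component through the neighbourhood of a variable is familiar from the enumeration of separators and potential maximal cliques [3].

**Lemma 4.3.** *Let $C$ be a $[W]$-component, let $I\subseteq C$, and put $O=N[I]$. Let $S=FS'$ be a list of atoms with $var(S')\subseteq O$. Then $S$ settles $C$ if and only if all the following hold:*

1. $N(C)\subseteq O\cup var(F)$;
2. $W\cap O\subseteq var(S)$;
3. $bad(V-var(S))=bad(V-N[C]-var(F))$.

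*Proof.* Since $O\subseteq N[C]$, we have $W\cap O=N(C)\cap O$. Moreover, $var(F)\subseteq var(S)\subseteq O\cup var(F)$. Hence conditions 1 and 2 together are equivalent to $N(C)\subseteq var(S)$.

Assume this inclusion. Then $V-var(S)$ is the disjoint union of $C-var(S)$ and $V-N[C]-var(S)$, and no edge joins these two sets. The second set equals $V-N[C]-var(F)$, because $var(S')\subseteq N[C]$. Therefore
$$bad(V-var(S))=bad(C-var(S))+bad(V-N[C]-var(F)).$$
So condition 3 holds exactly when $bad(C-var(S))=0$. ∎

**Procedure `inner`$(j,b)$**, for $j\ge0$ and $1\le b\le\lfloor(k-j)/2\rfloor$. Do the following for each set $J$ of at most $j$ variables, each set $I$ of at most $b$ variables, each list $F$ of $k-b$ atoms, and each $\gamma\in\{0,\dots,n\}$.

1. Put $O=N[I]$. Let $R_1,R_2,S'$ range over lists of lengths $\lfloor(k-j)/2\rfloor$, $\lceil(k-j)/2\rceil$ and $b$, and write $S=FS'$.
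2. By Lemma 2.3, list the pairs $(R_1,R_2)$ for which some $S'$ satisfies
   - $\Phi_1$: $\ var(S')\subseteq O$, $\ (N[J]\cup var(R_1))\cap O\subseteq var(S)$, and $bad(V-var(S))=\gamma$;
   - $\Phi_2$: $\ var(R_2)\cap O\subseteq var(S)$.
3. For each listed pair, put $W=N[J]\cup var(R_1R_2)$. Output each $[W]$-component $C$ such that $I\subseteq C$, $\ N(C)\subseteq O\cup var(F)$, and $bad(V-N[C]-var(F))=\gamma$.

**Lemma 4.4.** *Procedure `inner`$(j,b)$ outputs only sets settled by at most $k$ atoms. It outputs $C$ for every configuration $(C,R,S)$ with at least $j$ outer and at least $b$ inner entries. It takes time*
$$m^{2k-j-(3-\omega)b+o(1)}\,n^{j+b+O(1)}.$$
*If $k-j\ge8b$, it takes time $m^{2k-j-b+o(1)}n^{j+b+O(1)}$.*

*Proof.* Suppose that $C$ is output, and let $S'$ be a witness for the pair that produced it. The tests in Steps 2 and 3 give the hypotheses and the three conditions of Lemma 4.3. So $FS'$ settles $C$.

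Conversely, consider a configuration as in the statement. Let $S'$ consist of $b$ inner entries of $S$, and let $F$ consist of the other entries. Form $I$ by choosing a variable of $C$ from each entry of $S'$. Then $I\subseteq C$ and $var(S')\subseteq N[I]$.

Choose $j$ outer entries of $R$, and form $J$ by taking from each a variable outside $N[C]$. The set $N[J]$ contains these entries and is disjoint from $C$. Divide the other $k-j$ entries into $R_1$ and $R_2$. Then $W$ contains $var(R)\supseteq N(C)$ and avoids $C$, so $C$ is a $[W]$-component. By Lemma 4.3, all tests succeed for $\gamma=bad(V-var(S))$.

There are $O(m^{k-b}n^{j+b+1})$ iterations. Each applies Lemma 2.3 with $a+c=k-j$ and then spends time $n^{O(1)}$ on each of at most $m^{k-j}$ pairs. This gives both time bounds. ∎

It remains to handle configurations with few outer entries. We add the outer entries to $S$, after which the boundary test can be made for each entry of $R$ separately. We must also certify that the atoms chosen by the matrix product remove nothing further from $C$. A second counting argument does this.

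**Procedure `outer`$(b)$**, for $1\le b\le\lfloor(k-t)/2\rfloor$. Do the following for each list $R_0$ of $t$ atoms, each list $F$ of $k-b$ atoms, each set $J$ of at most $b$ variables, and each $\gamma\in\{0,\dots,n\}$.

1. Put $O=N[J]$. Let $R_1,R_2,S'$ range over lists of lengths $\lfloor(k-t)/2\rfloor$, $\lceil(k-t)/2\rceil$ and $b$, and write $S^+=R_0FS'$.
2. By Lemma 2.3, list the pairs $(R_1,R_2)$ for which some $S'$ satisfies
   - $\Phi_1$: $\ var(R_1)\subseteq var(S^+)$ and $|var(S^+)\cup O|=\gamma$;
   - $\Phi_2$: $\ var(R_2)\subseteq var(S^+)$.
3. For each listed pair, put $R=R_0R_1R_2$. If $|var(R)\cup var(F)\cup O|=\gamma$, output each $[var(R)]$-component $C$ such that $C\cap O=\emptyset$ and $bad(C-var(F))=0$.

**Lemma 4.5.** *Procedure `outer`$(b)$ satisfies (R1). It outputs $C$ for every configuration $(C,R,S)$ in which $R$ has at most $t$ outer entries and $S$ has at least $b$ entries that are not inner. It takes time $m^{2k-(3-\omega)b+o(1)}n^{b+O(1)}$.*

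*Proof.* Suppose that $C$ is output, with witness $S'$. Then $N(C)\subseteq var(R)\subseteq var(S^+)$. Hence $var(R)\cup var(F)\cup O$ is a subset of $var(S^+)\cup O$. Both sets have $\gamma$ elements, so
$$var(R)\cup var(F)\cup O=var(S^+)\cup O.\tag{2}$$
Since $C$ avoids $var(R)$ and $O$, equation (2) gives $C-var(S^+)=C-var(F)$. Thus the $k+t$ entries of $S^+$ settle $C$.

Conversely, consider a configuration as in the statement. Let $R_0$ consist of $t$ entries of $R$, including all outer ones, and divide the rest into $R_1$ and $R_2$. Then $var(R_1R_2)\subseteq N(C)\subseteq var(S)$.

Let $S'$ consist of $b$ entries of $S$ that are not inner, and let $F$ consist of the other entries. For each entry of $S'$ having a variable outside $N[C]$, put one such variable into $J$. Then $O$ avoids $C$, and each entry of $S'$ is contained in $O$ or in $N(C)\subseteq var(R)$. So (2) holds, and we take $\gamma$ to be the size of this set. Finally, $C-var(F)=C-var(S)$, so $bad(C-var(F))=0$. All tests succeed.

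There are $O(m^{t+k-b}n^{b+1})$ iterations, each applying Lemma 2.3 with $a+c=k-t$. The time bound follows. ∎

### 4.3 The Algorithms

**Theorem 4.6.** *Let $t\ge0$ and $k\ge9(t+1)$. In time $m^{2(k-t-1)+o(1)}n^{4t+O(1)}$, one can compute a hypertree decomposition of $Q$ of width at most $k+t$, or correctly report that $hw(Q)>k$.*

*Proof.* In each of $n$ rounds, run `merge`, `inner`$(d,d)$, `inner`$(0,4d)$ and `outer`$(4d)$. The parameters are admissible because $k-d\ge8d$. All four procedures satisfy (R1).

For (R2), the state $V$ is handled by `merge`. Any other state that is settled by at most $k$ atoms belongs to a configuration, say with $i$ inner and $o$ outer entries. The following cases are exhaustive, and Lemmas 4.2, 4.4 and 4.5 apply as shown.

| Case | Procedure | Exponent of $m$, up to $o(1)$ |
|---|---|---|
| $i<d$ | `merge` | $k+t$ |
| $i\ge4d$ | `inner`$(0,4d)$ | $2k-4(3-\omega)d$ |
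| $d\le i<4d$ and $o\ge d$ | `inner`$(d,d)$ | $2k-2d$ |
| $d\le i<4d$ and $o<d$ | `outer`$(4d)$ | $2k-4(3-\omega)d$ |

In the third row we use $k-d\ge8d$. In the fourth, $S$ has $k-i\ge4d$ entries that are not inner.

Since $\omega<2.5$ and $k\ge9d$, every exponent in the table is at most $2k-2d$. The exponent of $n$ is at most $4d+O(1)$. Lemma 4.1 completes the proof. ∎

**Theorem 4.7.** *For every $k\ge2$, one can decide whether $hw(Q)\le k$, and if so compute a hypertree decomposition of width at most $k$, in time $m^{2k-3+\omega+o(1)}n^{O(1)}$.*

*Proof.* Put $t=0$, and run `merge` and `inner`$(0,1)$ in each round. The first handles $V$ and the configurations without inner entries. The second handles all other configurations. Apply Lemmas 4.1, 4.2 and 4.4. ∎

Combining Theorems 3.2, 3.4, 4.6 and 4.7, we obtain:

**Corollary 4.8.** *Assume SETH. Then $\theta(k,t)=2(k-t-1)$ whenever $k\ge9(t+1)$. In particular, $\theta(k,0)=2k-2$ for all $k\ge9$. Moreover, $3\le\theta(2,0)\le1+\omega$.*

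## 5 The Cost of Hypertree Width vs Related Notions

Query width was replaced by hypertree width because it is NP-hard to recognize [11]. Generalized hypertree width is NP-hard to recognize as well, already for width 2 [10]. Other measures have been proposed that keep recognition polynomial, such as soft hypertree width, which lies between $ghw$ and $hw$ [18]. Theorem 3.2 applies to all of these at once.

**Corollary 5.1.** *Let $w$ be any width measure with $ghw\le w\le qw$, and let $k\ge2$ and $\varepsilon>0$. Under SETH, $w(Q)\le k$ cannot be decided in time $O(\|Q\|^{2k-2-\varepsilon})$.*

Nor does it help to know in advance that a good decomposition exists.

**Corollary 5.2.** *Let $t\ge0$, $k\ge t+2$ and $\varepsilon>0$. Under SETH, no algorithm computes a generalized hypertree decomposition of width at most $k+t$ for every query of query width at most $k$ in time $O(\|Q\|^{2(k-t-1)-\varepsilon})$.*

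*Proof.* Run such an algorithm, with a clock, on the queries of Theorem 3.2 and check its output. Given Condition 2, Condition 1 amounts to every variable and every edge of $G$ being contained in some $\chi$-label. The check therefore takes time $n^{O(1)}$ per output vertex. It succeeds exactly when $\varphi$ is satisfiable. ∎

Taking $t=\lfloor(\rho-1)k\rfloor$ shows that, under SETH, approximation within a factor $1\le\rho<3/2$ requires exponent at least $(4-2\rho)k-2$. Thus the exponent $k+O(1)$, which suffices for width $3k+O(1)$ [2], does not suffice for any factor below $3/2$.

Two questions remain open. First, we have not determined $\theta(k,t)$ for $k<9(t+1)$. Under SETH, exact recognition with $3\le k\le8$ has exponent between $2k-2$ and $2k-3+\omega$, and Theorem 3.4 shows that the formula $2k-2$ fails for $k=2$. Second, if time is measured by $\|Q\|$ alone, the exponent of exact recognition is determined only up to an additive constant. It is at least $2k-2$ under SETH, and at most $2k+2$ by [12].
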